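# Topological Obstructions to Saddle Points in Robust Optimal Control on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum principle for discrete-time min-max control on matrix Lie groups is known under the hypothesis that a saddle point exists. We show that, for global saddle points, this hypothesis conflicts with the topology of the group. Suppose that the group is compact and connected, the input weights are quadratic, the disturbance can act wherever the control does, and all undisturbed optimal trajectories end in a target contractible in the group. When the weight $1/\varepsilon$ on the disturbance is large, a randomised open-loop control attains the max-min value. Every deterministic strictly causal feedback exceeds that value by at least $c\varepsilon$ on a set of initial configurations of Haar measure at least $c\varepsilon$, or $c\varepsilon^3$ if the group is simply connected. These exponents are optimal on every such group. We also treat arbitrary smooth dynamics with a generic cost functional, not necessarily additive, that steers to the target and whose worst-case disturbances avoid the vertices of their constraint sets. If the horizon is at least the rank of the group, an optimal randomised control then needs at least rank plus one control sequences on an open set of initial configurations.

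## 1. Introduction

Robust optimal control is commonly posed as a game between the controller and a disturbance [1]. A saddle point splits this game into two ordinary optimal control problems, and it certifies that no controller of any kind can guarantee a lower cost. For linear systems with quadratic costs, a saddle point exists from every initial state once the disturbance is penalised heavily enough [1, Chapter 3]. For a class of nonlinear systems on $\mathbb R^n$, Kunisch and Schröder [13] recently proved existence from initial states near a nominal trajectory.

Many mechanical systems have a Lie group as configuration space, and geometric methods are used on them chiefly because they work globally. Building on the discrete-time Pontryagin maximum principle (PMP) of [16], Joshi, Chatterjee and Banavar [10] showed that a saddle point on a matrix Lie group satisfies a PMP with one Hamiltonian and one sequence of covectors. Existence of the saddle point is a hypothesis there. We ask whether a global saddle point can exist from every initial configuration, and what is optimal where it does not.

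It is well known that topology obstructs global stabilisation by continuous feedback [2], and by discontinuous feedback that must tolerate small noise [14]. These results do not answer our question, because a saddle point is not required to depend regularly on the initial state. In the absence of a disturbance, every optimal control is a saddle point, however discontinuous the optimal synthesis may be. In abstract minimax theory, Ricceri [18] and Mosconi [15] relate strict minimax inequalities to the existence of several global minimisers. Randomised controllers appear in minimax control of linear systems with unknown parameters [17] and in quantum control [11]. In Vinter's minimax PMP [19] a measure is placed on the uncertainty, while the control remains deterministic.

Our starting point is that the common covector of [10] makes the optimal control a function of the worst-case disturbance. This forces the continuity that topology forbids. We obtain three results.

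- Suppose that the input weights are quadratic, the disturbance can act wherever the control does, the max-min disturbance is unique and unsaturated, and the max-min trajectories reach a contractible target. On any non-contractible connected group, there is then a non-empty open set of initial configurations from which **no deterministic strictly causal feedback attains the max-min value**. The feedback may be discontinuous and have arbitrary memory (Theorem 1).
- For the same class of systems on a compact group, with a heavily penalised disturbance, a randomised open-loop control does attain this value. We find the sharp orders of its advantage and of the measure of the set on which it has that advantage (Theorem 2).
- For arbitrary smooth dynamics on a compact group and generic regulating cost functionals, we bound from below the number of control sequences that must be mixed (Theorem 3). The bound is given by the distributional category of Dranishnikov and Jauhari [8]; a parallel invariant was introduced independently by Knudsen and Weinberger [12].

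All saddle points below are global. The proof in [10] also applies to local saddle points, and nothing here contradicts it.

Section 2 states the results, and Sections 3 and 4 prove them. Section 5 solves a model problem on every compact group and revisits the spacecraft example of [10].

## 2. Preliminaries and Statement of Main Results

### 2.1. Mathematical Preliminaries

Throughout, $G$ is a connected matrix Lie group of positive dimension, with identity $I$ and Lie algebra $\mathfrak g$. A subset is *contractible in $G$* if its inclusion into $G$ is null-homotopic. When $G$ is compact, we fix a bi-invariant Riemannian metric, write $\operatorname{vol}$ for the Haar probability measure, and put
$$
j(G)=\begin{cases}1&\text{if }G\text{ is not simply connected},\\ 3&\text{if }G\text{ is simply connected}.\end{cases}
$$
Standard facts on compact groups are taken from [4].

For a metric space $Z$, let $\mathcal P(Z)$ be the space of probability measures with the weak topology. Let $\mathcal P_\ell(Z)$ consist of those supported on at most $\ell$ points, called atoms. Both spaces are compact when $Z$ is.

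**Definition 1** ([8]). The *distributional category* $\operatorname{dcat}G$ is the least $\ell$ for which one can assign to each $g\in G$, continuously, a probability measure with at most $\ell+1$ atoms on the space of paths from $g$ to $I$.

This number lies between the rational cup-length and the Lusternik–Schnirelmann category [8, Proposition 3.3, Corollary 4.8], and $\operatorname{dcat}SO(3)=1$ [8, Proposition 6.2]. By Hopf's theorem, the rational cohomology of a compact $G$ is an exterior algebra on $\operatorname{rank}G$ generators. Hence
$$1\le \operatorname{rank}G\le\operatorname{dcat}G\le\dim G .$$

We use two further classical results.

- **(P1)** (Danskin's theorem [7], with Carathéodory's theorem.) Let $h(u,d)$ and $\nabla_dh(u,d)$ be continuous, with $u$ in a compact set and $d\in\mathbb R^n$. If $d^*$ is a local maximiser of $\min_uh(u,\cdot)$, there are at most $n+1$ minimisers $u^i$ of $h(\cdot,d^*)$ and probabilities $p_i>0$ such that $\sum_ip_i\nabla_dh(u^i,d^*)=0$.
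- **(P2)** (Cellina [5].) Let a set-valued map from a compact metric space to $\mathbb R^n$ have compact graph and non-empty convex values. Then every neighbourhood of its graph contains the graph of a continuous map.

### 2.2. Problem Definition

The state is $x_k=(g_k,v_k)\in G\times\mathbb R^{n_v}$, and
$$
g_{k+1}=g_k\exp\omega(x_k),\qquad v_{k+1}=f(x_k,u_k,d_k),\qquad k=0,\dots,N-1, \tag{1}
$$
with $\omega$ and $f$ smooth. The kinematics in [10] has this form, since its increments are assumed to lie in a chart of $\exp$.

The control sequence $u$ lies in $U=\prod_kU_k$ and the disturbance sequence $d$ lies in $D=\prod_kD_k$. Here $U_k\subset\mathbb R^m$ and $D_k\subset\mathbb R^{m'}$ are non-empty, compact and convex, and $0\in D$. We fix $v_0$ and let $g_0=g$ vary. The cost and the final configuration are
$$
J(g,u,d)=\sum_{k=0}^{N-1}c_k(x_k,u_k,d_k)+c_N(x_N),\qquad E(g,u,d)=g_N, \tag{2}
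$$
with smooth $c_k$. We also fix a *target*, that is, an open set $A$ contractible in $G$, such as a small ball about $I$.

A *deterministic controller* is any map $\gamma:D\to U$ whose $k$-th component depends only on $d_0,\dots,d_{k-1}$. No regularity is imposed. For a given $g$, this includes every state feedback, with or without memory and switching logic. Define
$$
\begin{aligned}
V^-(g)&=\max_d\min_uJ(g,u,d),\\
V^{\rm fb}(g)&=\inf_\gamma\sup_dJ(g,\gamma(d),d),\\
V^+(g)&=\min_u\max_dJ(g,u,d).
\end{aligned}
$$
Then $V^-\le V^{\rm fb}\le V^+$, and a saddle point exists at $g$ exactly when $V^-(g)=V^+(g)$. Each value changes by at most $\max_{u,d}|J(g,u,d)-J(g',u,d)|$ between $g$ and $g'$, so all three are continuous. A maximiser in the definition of $V^-(g)$ is a *max-min disturbance*. A minimiser of $J(g,\cdot,d)$ is a *best response* to $d$.

A *mixed control* $\sigma\in\mathcal P(U)$ *guarantees* the cost $\max_d\int J(g,u,d)\,\sigma(du)$. Thus the disturbance may depend on the law of the control, but not on the outcome of the draw. No controller, randomised or not, guarantees less than $V^-(g)$.

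Theorems 1 and 2 concern the following class of $H^\infty$ problems.

**Assumption 1.** For some $\varepsilon>0$ and smooth maps $\tilde f$, $M$, $q_k$ with $\|M(x)\|\le1$,
$$
f(x,u,d)=\tilde f\big(x,\,d+M(x)u\big),\qquad c_k(x,u,d)=q_k(x)+\frac{|u|^2}{2}-\frac{|d|^2}{2\varepsilon}.
$$

**Remark 1.** The norms come from arbitrary inner products, so positive definite weights are allowed. For bounded $M$, the condition $\|M\|\le1$ is met by rescaling $d$. The assumption covers dynamics $a(x)+B(x)u+C(x)d$ with $B=CM$. An example is a rigid body subject to disturbance torques about all three axes, with any arrangement of actuators.

### 2.3. Main Results

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Suppose that for every $g$ the max-min disturbance $d^*(g)$ is unique and lies in $\operatorname{int}D$, and that $E(g,u,d^*(g))\in A$ for every best response $u$ to it. Then the closed set $\{V^{\rm fb}=V^-\}$ is contractible in $G$.*

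*(ii) Suppose instead that every saddle point $(u,d)$, at every $g$, satisfies $d\in\operatorname{int}D$ and $E(g,u,0)\in A$. Then the closed set $\{V^+=V^-\}$ is contractible in $G$.*

*In either case, if $G$ is not contractible, the complement of the set in question is a non-empty open set on which there is no saddle point.*

This applies to all compact groups, and to $SE(2)$ and $SE(3)$. For compact groups and small $\varepsilon$, it suffices to examine the undisturbed problem, and the obstruction can be measured.

**Theorem 2.** *Let $G$ be compact, let Assumption 1 hold, and let $0\in\operatorname{int}D$. Suppose that $E(g,u,0)\in A$ whenever $u$ minimises $J(g,\cdot,0)$. With all data other than $\varepsilon$ fixed, there are $c,C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) For every $g$, a mixed control with at most $m'N+1$ atoms guarantees $V^-(g)$.*

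*(ii) Deterministic controllers fall short of this value:*
$$
\operatorname{vol}\{g:\ V^{\rm fb}(g)-V^-(g)>c\,\varepsilon\}\ \ge\ c\,\varepsilon^{\,j(G)} .
$$

*(iii) Both exponents in (ii) are optimal. One always has $V^+-V^-\le C\varepsilon$. On every compact $G$ there is a problem satisfying the hypotheses for which $\operatorname{vol}\{V^+>V^-\}=O(\varepsilon^{j(G)})$.*

**Remark 2.** The hypothesis on the undisturbed problem says that the design achieves its purpose. It holds, for example, if $I$ can be reached from every $g$ and the cost includes a large multiple of a non-negative terminal penalty on $g_N$ that vanishes only at $I$.

**Remark 3.** Part (i) is an instance of the classical theory of convex games [3], and it shows what replaces the PMP of [10]. Each atom is a best response to the same disturbance, and so is an extremal of the PMP of [16] with its own covectors. The stationarity condition in $d$ holds for the *average* of their Hamiltonians; see (6) below.

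### 2.4. Extension to Arbitrary Dynamics

We now drop Assumption 1 and let $G$ be compact. Let $\mathcal J$ be the space of all smooth functions $J(g,u,d)$, and let $\mathcal J_{\rm add}$ be the space of tuples $(c_0,\dots,c_N)$ in (2). Both carry the topology of locally uniform convergence of all derivatives.

For each $J$ and $g$, the expected cost has saddle points $(\sigma,\nu)\in\mathcal P(U)\times\mathcal P(D)$ [9]. They form a product of two compact convex sets, whose members we call *optimal*. Let $n(J,g)\le\infty$ be the least size of the support of an optimal $\sigma$. If $n(J,g)>1$, there is no ordinary saddle point at $g$.

A *vertex* of $D_k$ is a point whose normal cone has non-empty interior. Fix relatively open sets $D_k^\circ\subset D_k$ containing no vertex, and put $D^\circ=\prod_kD_k^\circ$. One may always take $D_k^\circ=\operatorname{int}D_k$, and one may take $D_k^\circ=D_k$ for an ellipsoid of dimension at least two. Call $J$ *regulating* if, for every $g$ and every optimal pair $(\sigma,\nu)$,
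$$
\sigma\{u:E(g,u,0)\in A\}>0\qquad\text{and}\qquad\nu(D^\circ)>0. \tag{3}
$$
The first condition holds, for instance, if $J(g,u,0)>V^+(g)$ whenever $E(g,u,0)\notin A$.

**Theorem 3.** *Consider any system (1) on a compact $G$.*

*(i) For an open and dense subset of the regulating costs in $\mathcal J_{\rm add}$, we have $n(J,g)\ge2$ on a non-empty open subset of $G$. In particular, there is no saddle point there.*

*(ii) For an open and dense subset of the regulating costs in $\mathcal J$, we have*
$$n(J,g)\ \ge\ \min\{N,\operatorname{dcat}G\}+1$$
*on a non-empty open subset of $G$.*

Thus $\operatorname{rank}G+1$ control sequences are generically needed once $N\ge\operatorname{rank}G$.

**Remark 4.** Genericity cannot be omitted, since $J$ might not depend on $d$. The perturbation used for (ii) is a polynomial in the input sequences, and we do not prove (ii) within $\mathcal J_{\rm add}$. On $SO(3)$ there is a non-empty open set of regulating costs for which two atoms suffice at every $g$ (Appendix B). So the bound is attained there, and $\operatorname{dcat}$ cannot be replaced by the Lusternik–Schnirelmann category, which is $3$ for $SO(3)$.

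## 3. Proof of Theorems 1 and 2

The argument has four steps.

- *Step 1.* **Imitation:** the disturbance reproduces the effect of a change of control, and thereby punishes any deterministic controller that departs from one particular control sequence.
- *Step 2.* **Contraction:** that sequence depends continuously on $g$, which proves Theorem 1.
- *Step 3.* **Estimation:** for small $\varepsilon$, it varies little over distances that are small multiples of $\varepsilon$.
- *Step 4.* **Averaging:** integration over translates of a circle or of $SU(2)$ gives the measure bound.

The topology enters through the following observation, which holds for every system (1).

**Lemma 1.** *To each $(g,u,d)$ with $E(g,u,d)\in A$ one can assign, continuously, a path $\beta(g,u,d)$ from $g$ to $I$. Hence a set $S\subset G$ is contractible in $G$ if there are continuous maps $u:S\to U$ and $d:S\to D$ with $E(g,u(g),d(g))\in A$ on $S$.*

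*Proof.* Let $(x_k)$ be the trajectory of $(g,u,d)$. The path
$$t\mapsto g\exp(t\omega(x_0))\cdots\exp(t\omega(x_{N-1})),\qquad 0\le t\le1,$$
joins $g$ to $E(g,u,d)$. Follow it by a fixed contraction of $A$ to $I$ within $G$. ∎

### 3.1. Step 1: Imitation

Under Assumption 1 we can write
$$J(g,u,d)=F(g,u,d)+\frac{|u|^2}{2}-\frac{|d|^2}{2\varepsilon},$$
where $F$ depends only on the state trajectory and not on $\varepsilon$. Let $P_k$ be the nearest-point projection onto $U_k$, and define
$$
\theta_k(x,d_k)=P_k\big(-M(x)^\top d_k/\varepsilon\big).
$$
This is the control law obtained by eliminating the covector from the two Hamiltonian conditions of [10], when the disturbance is unsaturated.

Let $\Theta(g,d)$ be the control sequence generated by running (1) with $u_k=\theta_k(x_k,d_k)$. The map $\Theta$ is continuous. For the trajectory $(x_k)$ of any triple $(g,u,d)$, put
$$
\rho(g,u,d)^2=\sum_k|u_k-\theta_k(x_k,d_k)|^2 .
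$$
Then $\rho(g,u,d)=0$ if and only if $u=\Theta(g,d)$.

**Proposition 1.** *Let $d\in D$ and $0<\tau<1$ with $\tau\le\varepsilon$. Suppose that, for each $k$, the closed ball of radius $\tau\operatorname{diam}U_k$ about $d_k$ lies in $D_k$. Then*
$$
V^{\rm fb}(g)\ \ge\ \min_{u\in U}\Big[J(g,u,d)+\frac\tau2\,\rho(g,u,d)^2\Big].
$$

*Proof.* Fix a deterministic controller $\gamma$. We construct a disturbance sequence $e$ and a control sequence $u$ recursively. Given $e_0,\dots,e_{k-1}$, the closed-loop state $x_k$ and the action $a_k=\gamma_k(e_0,\dots,e_{k-1})$ are determined. Write $M_k=M(x_k)$ and $\bar u_k=\theta_k(x_k,d_k)$, and set
$$
y_k=\bar u_k-a_k,\qquad e_k=d_k+\tau M_ky_k\in D_k,\qquad u_k=a_k+\tau y_k\in U_k .
$$
Since $e_k+M_ka_k=d_k+M_ku_k$, the pairs $(a,e)$ and $(u,d)$ generate the same state trajectory. Their state costs cancel, and
$$
J(g,a,e)-J(g,u,d)=\sum_k\Big[-\tau\Big\langle a_k+\frac{M_k^\top d_k}{\varepsilon},\,y_k\Big\rangle-\frac{\tau^2}{2}|y_k|^2-\frac{\tau^2}{2\varepsilon}|M_ky_k|^2\Big].
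$$
The variational inequality for $P_k$ gives $\langle\bar u_k+M_k^\top d_k/\varepsilon,\,y_k\rangle\le0$. So the first term in the bracket is at least $\tau|y_k|^2$. Using $\|M_k\|\le1$ and $\tau\le\varepsilon$, we obtain
$$
J(g,a,e)-J(g,u,d)\ \ge\ \frac{\tau(1-\tau)}2\sum_k|y_k|^2=\frac{\tau}{2(1-\tau)}\,\rho(g,u,d)^2,
$$
where the equality follows from $\bar u_k-u_k=(1-\tau)y_k$. Since $a=\gamma(e)$ and $\gamma$ was arbitrary, the claim follows. ∎

### 3.2. Step 2: Contraction

*Proof of Theorem 1(i).* Apply Proposition 1 with $d=d^*(g)$ and $\tau$ small. Since $J(g,u,d^*(g))\ge V^-(g)$ for all $u$, we obtain
$$
V^{\rm fb}(g)=V^-(g)\ \Longrightarrow\ \Theta(g,d^*(g))\text{ is a best response to }d^*(g). \tag{4}
$$
The map $d^*$ is continuous, being the unique maximiser of a continuous function over a compact set. Hence so are $g\mapsto\Theta(g,d^*(g))$ and
$$
T(g)=E\big(g,\Theta(g,d^*(g)),d^*(g)\big).
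$$
By (4) and the hypothesis, $T(g)\in A$ on $\{V^{\rm fb}=V^-\}$. Lemma 1 now applies. ∎

*Proof of Theorem 1(ii).* Let $(u,d)$ be a saddle point at $g$. The chain rule gives $\nabla_{u_k}F=M(x_k)^\top\nabla_{d_k}F$. Since $d$ is an interior maximiser, $\nabla_{d_k}F=d_k/\varepsilon$. The first-order condition for $u_k$ is therefore $u_k=\theta_k(x_k,d_k)$, that is, $u=\Theta(g,d)$.

If $(u',d')$ is another saddle point at $g$, then so is $(u',d)$, by the interchangeability of saddle points. Hence $u'=\Theta(g,d)=u$. The saddle control is thus a single-valued function on $\{V^+=V^-\}$. It has closed graph and takes values in the compact set $U$, so it is continuous. Apply Lemma 1 with zero disturbance. ∎

### 3.3. Step 3: Estimation

Assume now the hypotheses of Theorem 2. All constants below are independent of $g$ and $\varepsilon$. Let $L\ge1$ bound both the Lipschitz constant of $F$ and $\|\nabla_d^2F\|$ on $G\times U\times D$. Put
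$$J_0(g,u)=J(g,u,0),\qquad \varphi(g,d)=\min_uJ(g,u,d),$$
and let $\varepsilon\le1/(2L)$.

Each function $J(g,u,\cdot)+|\cdot|^2/(4\varepsilon)$ is concave on $D$, and hence so is $\varphi(g,\cdot)+|\cdot|^2/(4\varepsilon)$. Therefore $\varphi(g,\cdot)$ has a unique maximiser $d^*(g)$, and
$$
\varphi(g,d)\le\varphi(g,d^*(g))-\frac{|d-d^*(g)|^2}{4\varepsilon}.
$$
Apply this at $g$ with $d=d^*(g')$, and at $g'$ with $d=d^*(g)$. Adding the two inequalities gives
$$|d^*(g)-d^*(g')|^2\le4L\varepsilon\operatorname{dist}(g,g').$$
Also, $\varphi(g,d^*(g))\ge\varphi(g,0)$ gives $|d^*(g)|^2/(2\varepsilon)\le L|d^*(g)|$. So $z=d^*/\varepsilon$ satisfies
$$
|z(g)|\le2L,\qquad |z(g)-z(g')|\le2\sqrt{L\operatorname{dist}(g,g')/\varepsilon}. \tag{5}
$$

For small $\varepsilon$, the point $d^*(g)$ is interior to $D$. By (P1) there are at most $m'N+1$ best responses $u^i$, and probabilities $p_i$, such that
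$$
\sum_ip_i\nabla_dJ(g,u^i,d^*(g))=0. \tag{6}
$$
The concave function $\sum_ip_iJ(g,u^i,\cdot)$ is then maximised at $d^*(g)$, where its value is $V^-(g)$. This proves Theorem 2(i).

Next, $V^-\ge\min_uJ_0$, while
$$J(g,u,d)\le J_0(g,u)+L|d|-\frac{|d|^2}{2\varepsilon}\le J_0(g,u)+\frac{L^2\varepsilon}{2}.$$
This proves the first assertion of Theorem 2(iii).

**Proposition 2.** *There is $c_1>0$ such that, for all small $\varepsilon$, the closed $c_1\varepsilon$-neighbourhood of*
$$S=\{g:V^{\rm fb}(g)-V^-(g)\le c_1\varepsilon\}$$
*is contractible in $G$.*

*Proof.* By compactness and the hypothesis on the undisturbed problem, there is $\eta>0$ such that
$$
J_0(g,u)\le\min J_0(g,\cdot)+\eta\ \Longrightarrow\ \operatorname{dist}\big(E(g,u,0),\,G\setminus A\big)>\eta. \tag{7}
$$
Let $c_1\le1$ and $g\in S$. For small $\varepsilon$, (5) allows us to use Proposition 1 with $d=d^*(g)$ and $\tau=\varepsilon$. It yields $u\in U$ with
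$$
\big[J(g,u,d^*(g))-V^-(g)\big]+\frac\varepsilon2\rho^2\le c_1\varepsilon,\qquad \rho=\rho(g,u,d^*(g)).
$$
Both terms on the left are non-negative. Hence $\rho\le\sqrt{2c_1}$, and $u$ minimises $J(g,\cdot,d^*(g))$ to within $c_1\varepsilon$. By (5),
$$J_0(g,u)\le\min J_0(g,\cdot)+(c_1+4L^2)\varepsilon .$$
So (7) applies to $u$ when $\varepsilon$ is small.

Let $\operatorname{dist}(g,g')\le c_1\varepsilon$ and $u'=\Theta(g',d^*(g'))$. Let $(x_k)$ and $(x_k')$ be the trajectories of $(g,u,d^*(g))$ and $(g',u',d^*(g'))$. All states lie in a compact set independent of $\varepsilon$. Since $P_k$ is non-expansive and $z$ is bounded,
$$
|u_k-u_k'|\le\rho+C_1\operatorname{dist}(x_k,x_k')+|z(g)-z(g')| .
$$
The two disturbances differ by $\varepsilon|z(g)-z(g')|$. Induction over the $N$ steps gives
$$
\operatorname{dist}\big(E(g,u,d^*(g)),T(g')\big)\le C_2\big(\rho+\operatorname{dist}(g,g')+|z(g)-z(g')|\big)\le C_3\sqrt{c_1},
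$$
with constants that are also independent of $c_1$. Moreover, $E(g,u,0)$ is within $C_4\varepsilon$ of $E(g,u,d^*(g))$.

Choose $c_1$ with $C_3\sqrt{c_1}\le\eta/2$, and require $C_4\varepsilon\le\eta/2$. Then $T(g')\in A$ by (7), and Lemma 1 completes the proof. ∎

### 3.4. Step 4: Averaging

Let $H$ be the circle if $j(G)=1$, and $SU(2)$ if $j(G)=3$. There is a homomorphism $\iota:H\to G$ that is an immersion and is not null-homotopic.

Indeed, the fundamental group of a maximal torus maps onto $\pi_1(G)$, and every loop class in a torus contains a homomorphism. This settles the first case. In the second, $G$ is semisimple, and we take the homomorphism associated with a root. It pulls the closed form $\langle[X,Y],Z\rangle$ back to a volume form on $SU(2)$, so it is not null-homotopic.

Give $H$ the metric pulled back by $\iota$. For each $g\in G$, the map $h\mapsto g\iota(h)$ is homotopic to $\iota$. By Proposition 2, some $h_0\in H$ therefore satisfies $\operatorname{dist}(g\iota(h_0),S)>c_1\varepsilon$. Hence $g\iota(h)\notin S$ on the ball of radius $c_1\varepsilon$ about $h_0$. This ball has Haar measure at least $c_2\varepsilon^{\dim H}$, for some $c_2>0$. By Fubini's theorem and the invariance of $\operatorname{vol}$,
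$$
\operatorname{vol}(G\setminus S)=\int_G\operatorname{vol}_H\{h:g\iota(h)\notin S\}\,dg\ \ge\ c_2\,\varepsilon^{j(G)} .
$$
Theorem 2(ii) follows with $c=\min\{c_1,c_2\}$. The remaining assertion of (iii) is proved in Proposition 3 below. ∎

## 4. Proof of Theorem 3

Put $\ell=1$ for part (i), and $\ell=\min\{N,\operatorname{dcat}G\}$ for part (ii). Let
$$\chi(g,u)=\operatorname{dist}\big(E(g,u,0),\,G\setminus A\big),$$
so that the first condition in (3) reads $\int\chi(g,u)\,\sigma(du)>0$.

The set of $(J,g,\sigma,\nu)$ for which $(\sigma,\nu)$ is optimal is closed, and $(g,\sigma,\nu)$ ranges over a compact space. The conditions (3) are open, and $\mathcal P_\ell(U)$ is closed. It follows that the regulating costs form an open set, and that $\{(J,g):n(J,g)>\ell\}$ is open.

It remains to prove density. Let $J$ be regulating, with $n(J,g)\le\ell$ for all $g$. We find an arbitrarily small perturbation for which this fails.

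### 4.1. Step 1: Selection

Let $Q(g)$ be the set of optimal mixed controls in $\mathcal P_\ell(U)$. These sets are non-empty, and $Q$ has compact graph. We claim that some $Q(g)$ is not convex.

Suppose otherwise. The set
$$\mathcal W=\Big\{(g,\sigma)\in G\times\mathcal P_\ell(U):\int\chi(g,u)\,\sigma(du)>0\Big\}$$
is a neighbourhood of the graph of $Q$. By Appendix A, it contains the graph of a continuous map $g\mapsto\sigma_g$.

Multiply $\sigma_g$ by $\chi(g,\cdot)$, normalise, and push the result forward by the map $u\mapsto\beta(g,u,0)$ of Lemma 1. This gives a probability measure with at most $\ell$ atoms on the paths from $g$ to $I$. It depends continuously on $g$. Indeed, for any bounded continuous function $\Phi$ on paths, the function $\chi(g,u)\Phi(\beta(g,u,0))$ extends by zero to a continuous function on $G\times U$. Thus $\operatorname{dcat}G\le\ell-1$, a contradiction.

Fix $g$ with $Q(g)$ not convex. The average of some two members of $Q(g)$ is then an optimal mixed control
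$$\sigma_0=\sum_{i=1}^np_i\delta_{u^i},\qquad p_i>0,\qquad \ell<n\le2\ell,$$
with distinct atoms $u^i$.

### 4.2. Step 2: Perturbation

Fix an optimal $\nu$, let $\bar d$ be its mean, and choose $d^\circ\in D^\circ\cap\operatorname{supp}\nu$. Let $Y_k$ be the orthogonal complement of the normal cone of $D_k$ at $d_k^\circ$. Since $d_k^\circ$ is not a vertex, $Y_k\ne\{0\}$. So $Y=\prod_kY_k$ has dimension at least $N\ge\ell$. Let $\Pi$ be the orthogonal projection onto $Y$.

Whenever $(\sigma,\nu)$ is optimal for a cost $J'$, the point $d^\circ$ maximises $\int J'(g,u,\cdot)\,\sigma(du)$ over $D$. Therefore
$$
\int\Pi\nabla_dJ'(g,u,d^\circ)\,\sigma(du)=0. \tag{8}
$$

*Part (ii).* Consider the linear space
$$\mathcal L=\Big\{(y_i)\in Y^n:\sum_ip_iy_i=0\Big\}.$$
By (8), it contains the tuple with entries $\Pi\nabla_dJ(g,u^i,d^\circ)$. Since $n>\ell$, any $\ell$ entries of a member of $\mathcal L$ can be prescribed freely. Since $\dim Y\ge\ell$, the tuples in which some $\ell$ entries are linearly dependent form a proper algebraic subset of $\mathcal L$. Hence there are arbitrarily small $z_i\in Y$ with $\sum_ip_iz_i=0$ such that any $\ell$ of the vectors
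$$y_i=\Pi\nabla_dJ(g,u^i,d^\circ)+z_i$$
are linearly independent.

Fix polynomials $\phi_i$ with $\phi_i(u^{i'})=\delta_{ii'}$. For small $\eta>0$, set
$$
\psi(u)=\eta\prod_i|u-u^i|^2,\qquad R(u,d)=\psi(u)+\sum_i\phi_i(u)\langle z_i,d-\bar d\rangle .
$$
Then $\int R\,d\sigma_0=0$ for every $d$, and $\int R\,d\nu=\psi(u)\ge0$ for every $u$. So $(\sigma_0,\nu)$ remains optimal for $J+R$, with the same value.

Let $\sigma$ be any optimal mixed control for $J+R$ at $g$. Its cost against $\nu$ is at least that value plus $\int\psi\,d\sigma$. Hence $\int\psi\,d\sigma=0$, and $\sigma=\sum_ip_i'\delta_{u^i}$ for some probabilities $p'_i$. Now (8) gives $\sum_ip_i'y_i=0$, so more than $\ell$ of the $p_i'$ are non-zero. Thus $n(J+R,g)>\ell$.

*Part (i).* Here $\sigma_0=\frac12(\delta_{u^1}+\delta_{u^2})$. Choose a time $k$ with $u_k^1\ne u_k^2$, and an affine function $\phi$ with $\phi(u_k^1)=1$ and $\phi(u_k^2)=-1$. For $z\in Y_k$, the perturbation
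$$
R(u,d)=\eta\sum_{t=0}^{N-1}|u_t-u_t^1|^2\,|u_t-u_t^2|^2+\phi(u_k)\langle z,d_k-\bar d_k\rangle
$$
is a sum of stage costs. As before, $(\sigma_0,\nu)$ remains optimal.

If $\delta_u$ is optimal for $J+R$, then $u_t\in\{u_t^1,u_t^2\}$ for every $t$. By (8), the $k$-th component of $\Pi\nabla_dJ(g,u,d^\circ)$ then equals $\pm z$. There are finitely many such $u$, so an arbitrarily small $z$ can be chosen to exclude them all. For this choice, $n(J+R,g)>1$. ∎

## 5. Examples

### 5.1. Steering on a compact group

Let $G$ be compact, with diameter $\Delta$, and let $\|\cdot\|$ be the invariant norm on $\mathfrak g$. Take $N\ge2$ and $s=1/(N-1)$, and consider
$$
g_{k+1}=g_k\exp(sv_k),\qquad v_{k+1}=u_k+d_k,\qquad v_0=0 .
$$
Both $U_k$ and $D_k$ are the closed $\|\cdot\|$-ball of radius $\Delta$ in $\mathfrak g$. Input sequences carry the norm $|u|^2=s\sum_k\|u_k\|^2$. For $X\in\mathfrak g$, write $[X]=(X,\dots,X,0)$, so that $|[X]|=\|X\|$.

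Choose $t_0>0$ with $2t_0$ below the injectivity radius. Choose $a$ with $at_0^2\ge\Delta^2$, and put $b=a/(1+a)$. Let $\kappa$ be smooth and non-decreasing, equal to $at^2/2$ on $[0,t_0]$ and constant on $[2t_0,\infty)$. The cost is
$$
J=\kappa(\operatorname{dist}(g_N,I))+\frac{|u|^2}2-\frac{|d|^2}{2\varepsilon},
$$
and $A$ is the open ball of radius $t_0$ about $I$.

Let $\mathfrak t$ be the Lie algebra of a maximal torus, and let $\Gamma\subset\mathfrak t$ be the kernel of $\exp$. Let $\Omega$ be the set of points of $\mathfrak t$ for which $0$ is a nearest point of $\Gamma$. Recall that $\operatorname{dist}(\exp X,I)=\operatorname{dist}(X,\Gamma)$ for $X\in\mathfrak t$.

**Proposition 3.** *This problem satisfies the hypotheses of Theorem 2, and the following hold for small $\varepsilon$.*

*(i) At every $g$ there is an optimal mixed control with at most $\operatorname{rank}G+1$ atoms.*

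*(ii) If $g$ is conjugate to a point of $\exp((1-\varepsilon b)\Omega)$, a saddle point exists. Otherwise $V^{\rm fb}(g)>V^-(g)$.*

*(iii) $\operatorname{vol}\{V^+>V^-\}=O(\varepsilon^{j(G)})$.*

*Proof.* The map $\exp$ is $1$-Lipschitz and the metric is bi-invariant. Hence
$$\operatorname{dist}\big(E(g,u,d),E(g,0,d)\big)\le s\sum_{k\le N-2}\|u_k\|\le|u|.$$
Put $r=\operatorname{dist}(E(g,0,d),I)$ and $t=\operatorname{dist}(E(g,u,d),I)$. Then
$$
J(g,u,d)+\frac{|d|^2}{2\varepsilon}\ \ge\ \kappa(t)+\frac{(r-t)_+^2}2\ \ge\ \frac{br^2}2. \tag{9}
$$
For $t\le t_0$, the last inequality is the minimisation of a quadratic. For $t>t_0$, it holds strictly because $\kappa(t)\ge\Delta^2/2$. Equality throughout (9) forces $t=r/(1+a)<t_0$ and $|u|=br$.

The problem is invariant under conjugation, so we may take $g=\exp X$ with $X\in\mathfrak t$. Let $d=[Z]$ with $Z\in\mathfrak t$, and let $\lambda$ be a point of $\Gamma$ nearest to $X+Z$. Then $u=[-b(X+Z-\lambda)]$ attains equality in (9). Taking $Z=0$ shows that every undisturbed optimal trajectory ends in $A$.

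Now let $Z$ maximise $\frac b2\operatorname{dist}(X+Z,\Gamma)^2-\|Z\|^2/(2\varepsilon)$ over $\mathfrak t$. By (P1),
$$
Z=\varepsilon b\sum_ip_i(X+Z-\lambda_i) \tag{10}
$$
for at most $\operatorname{rank}G+1$ lattice points $\lambda_i$ nearest to $X+Z$. The controls $u^i=[-b(X+Z-\lambda_i)]$ are interior best responses to $[Z]$. Since $F$ depends on the inputs only through $u+d$, we have $\nabla_dF=\nabla_uF=-u^i$ at $(u^i,[Z])$. Thus (10) says that
$$\sum_ip_i\nabla_dJ(g,u^i,[Z])=0 .$$
By concavity in $d$, the pair $(\sum_ip_i\delta_{u^i},\delta_{[Z]})$ is optimal, and $d^*(g)=[Z]$. This proves (i).

If $X\in(1-\varepsilon b)\Omega$, then $Z=\varepsilon bX/(1-\varepsilon b)$ solves (10) with the single nearest point $\lambda_1=0$. The same argument gives an ordinary saddle point.

Conversely, suppose that $V^{\rm fb}(g)=V^-(g)$. By (4), the control $-[Z]/\varepsilon=\sum_ip_iu^i$ is a best response. All best responses have the same norm $br$, so the $u^i$ coincide. Then (10) gives
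$$X-\lambda_1=(1-\varepsilon b)(X+Z-\lambda_1)\in(1-\varepsilon b)\Omega .$$
This proves (ii).

By the Weyl integration formula,
$$
\operatorname{vol}\{V^+>V^-\}\le C\int_{\Omega\setminus(1-\varepsilon b)\Omega}\ \prod_{\alpha>0}\sin^2\frac{\alpha(X)}2\,dX ,
$$
where $\alpha$ runs over the positive roots. The domain of integration has measure $O(\varepsilon)$.

If $G$ is simply connected, then $\Gamma$ is $2\pi$ times the coroot lattice, and by [6, Chapter 21],
$$\Omega=\{X:|\alpha(X)|\le2\pi\text{ for all roots }\alpha\}.$$
At each point of the domain, some root therefore satisfies $2\pi(1-\varepsilon b)<|\alpha(X)|\le2\pi$. The integrand is then at most $(\pi\varepsilon)^2$, and the integral is $O(\varepsilon^3)$. This proves (iii). ∎

**Remark 5.** On $SO(3)$, measure distance by the angle of rotation. A saddle point fails to exist exactly when the initial angle $\vartheta\in[0,\pi]$ exceeds $(1-\varepsilon b)\pi$. The max-min disturbance, acting alone, would then carry the body to the angle $\pi$. By (10), it is optimal to turn the short way with probability
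$$\frac12+\frac{\pi-\vartheta}{2\pi\varepsilon b},$$
and the long way otherwise. On an $n$-dimensional torus, saddle points exist on a set of measure exactly $(1-\varepsilon b)^n$.

### 5.2. Single axis rotation of a spacecraft

In terms of the rotation angle, the example in [10, Section 4] is
$$\vartheta_{k+1}=\vartheta_k+\arcsin(sv_k),\qquad v_{k+1}=v_k+s(u_k+d_k),$$
with $|u_k|\le u_c$, $|d_k|\le d_c$, and
$$
2J=\Lambda^2v_N^2+\sum_{k=0}^{N-1}\big(\lambda^2u_k^2+\Lambda^2v_k^2-\mu^2d_k^2+2\psi^2(1-\cos\vartheta_k)\big).
$$
Take the parameters used there: $N=50$, $s=\Lambda=0.1$, $\lambda=1$, $\mu=2$ and $\psi\in\{0.2,0.3\}$. Take positive bounds with $\lambda^2u_c\le\mu^2d_c$ and $Ns^2(u_c+d_c)<1$; the latter keeps the kinematics defined near $v_0=0$. We show that there is no global saddle point at $(\vartheta_0,v_0)=(\pi,0)$.

By the PMP of [10], at a saddle point $u_k$ and $d_k$ are the saturations of $s\xi^k/\lambda^2$ and $-s\xi^k/\mu^2$, where $\xi^k$ is the covector of the velocity. Since $\lambda^2u_c\le\mu^2d_c$, the value of $d_k$ determines $u_k$. By interchangeability, the saddle control is unique.

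At this initial state, $J$ is invariant under $(u,d)\mapsto(-u,-d)$. So $u=0$, whence $\xi^k=0$ and $d=0$. Now vary $u$ in the direction equal to $1$ for $k<10$ and to $0$ afterwards. The second derivative of $J$ in this direction is at most
$$
10+0.5-\psi^2\sum_{i=0}^{39}(0.45+0.1\,i)^2=10.5-283.7\,\psi^2<0 .
$$
Thus $u=0$ is not a best response to $d=0$, a contradiction. By continuity of the values, there is no global saddle point from any nearby initial state either.

## Appendix A. Approximate selections with at most $\ell$ atoms

We justify the selection used in Section 4.1. Identify $U$ with a cube by a homeomorphism. Let $\mathbf m(\sigma)$ be the vector of moments of $\sigma$ of degree at most $2\ell-1$ in the coordinates of the cube. The map $\mathbf m$ is continuous and affine.

It is injective on $\mathcal P_\ell(U)$. Indeed, the difference of two such measures has at most $2\ell$ atoms, and a polynomial of degree at most $2\ell-1$ can vanish at all of these except any chosen one. So $\mathbf m$ is a homeomorphism from $\mathcal P_\ell(U)$ onto a compact set $K$.

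The set $K$ is a polynomial image of a product of cubes and a simplex. It is therefore semialgebraic, hence triangulable, and hence a retract of a neighbourhood in Euclidean space.

If every $Q(g)$ is convex, then so is every $\mathbf m(Q(g))\subset K$. By (P2), there are continuous maps with graphs arbitrarily close to the graph of $\mathbf m\circ Q$. Composing with the retraction and with $\mathbf m^{-1}$ gives continuous maps $G\to\mathcal P_\ell(U)$ with graphs arbitrarily close to that of $Q$.

## Appendix B. Two atoms suffice on $SO(3)$ for an open set of costs

Consider the problem of Section 5.1 on $SO(3)$, with distance measured by the angle of rotation. Equality in (9) with $d=0$ requires the trajectory to follow a shortest geodesic from $g$ to $I$ at constant speed. So the minimisers of $J_0(g,\cdot)$ are the sequences $w^0=[-bX]$, where $X$ is a logarithm of $g$ of least norm. There are at most two of them.

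Each is non-degenerate. To see this, let $W(w)=\frac12\operatorname{dist}(g_N,I)^2$, regarded as a function of the total input $w=u+d$ near $w^0$. It is smooth there, and it is unchanged if the problem is lifted to $SU(2)$ with initial point $\exp X$.

On $SU(2)$, whose diameter is $2\pi$, take $d=[X/2]$, so that $r=\frac32\|X\|$. Define $a'>a$ by $1+a'=\frac32(1+a)$. The argument for (9) gives
$$
a'W(w)+\tfrac12|w-d|^2\ \ge\ \frac{a'r^2}{2(1+a')},
$$
with equality at $w^0$. Hence $a'\nabla^2W(w^0)+\mathrm{Id}\succeq0$, and
$$\nabla_u^2J_0(g,w^0)=a\nabla^2W(w^0)+\mathrm{Id}\succeq(1-a/a')\,\mathrm{Id}.$$

By compactness of $G$, every function on $U$ that is sufficiently $C^2$-close, up to a constant, to one of the $J_0(g,\cdot)$ has at most two minimisers. These steer the undisturbed system from $g$ into $A$.

Fix a small $\varepsilon$, and let $J'$ be sufficiently close to $J$ in $\mathcal J$. Then $J'$ is strictly concave in $d$. Its optimal $\nu$ at $g$ is therefore a point mass at some $d'\in\operatorname{int}D$ close to $d^*(g)=O(\varepsilon)$. The preceding paragraph applies to $J'(g,\cdot,d')$, and every optimal mixed control is supported on the minimisers of this function. Thus $J'$ is regulating, with $D^\circ=\operatorname{int}D$, and $n(J',g)\le2$ for all $g$.
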